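# A SHORT PROOF OF THE DEVROYE–WAND THEOREM ON THE $L_1$ ERROR OF THE KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Devroye and Wand (1993) found the limit of $n^{2/5}\inf_h \mathbf{E}\int|f_{nh}-f|$ for the kernel estimate $f_{nh}$ on the real line, assuming that the kernel has compact support and that $f$ satisfies a smoothness condition and a tail condition. We give a short self-contained proof, based on Lindeberg's central limit theorem and an elementary inequality for second differences. The proof applies to every symmetric, square integrable density kernel with finite variance, and it weakens the tail condition to $\int\sqrt f<\infty$. For these kernels, the limit formula turns out to hold for all densities if the value $+\infty$ is allowed.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary: 62G07. Secondary: 62G20, 60F05.

## 1. Introduction.

Given an i.i.d. sample $X_1,\ldots,X_n$ from a density $f$ on $\mathbb R$, the kernel estimate with smoothing factor $h>0$ and its $L_1$ error are

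$$f_n(x)=f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i)\ ,\qquad J_{nh}=\int|f_{nh}-f|\ .$$

Here $K_h(x)=K(x/h)/h$, and other densities are rescaled in the same way. Throughout, a *kernel* is a density $K$, symmetric about zero, for which

$$\alpha=\sqrt{\int K^2}<\infty\ ,\qquad \beta=\int x^2K(x)\,dx<\infty\ .$$

Devroye and Györfi (1985) expanded $\mathbf EJ_{nh}$ for twice continuously differentiable densities of compact support, and Hall and Wand (1988) deduced the limit of $n^{2/5}\inf_h\mathbf EJ_{nh}$. Devroye and Wand (1993) extended that limit to a class which includes densities with corners and densities with unbounded support. We know of no proof of their theorem other than the original one. Related work includes that of Mokkadem (1989) on generalized derivatives, Holmström and Klemelä (1992) on the multivariate case, and Mason (2009) on moment bounds for the $L_p$ risk. Kabgani and Lotfian (2026) treat the $L_2$ error by means of weak second derivatives.

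The original proof starts from a normal approximation with error $O(1/(nh))$, quoted from Devroye and Györfi (1985). This error has to be integrated over growing intervals fitted to the tails of $f$. The proof also needs the $L_1$ convergence of $\sqrt{f*K_h}$, a three-part comparison of the bias with mollified derivatives, and a separate demonstration that the best $h$ is of exact order $n^{-1/5}$.

Three observations let us drop these steps.

- If $f''$ is read as a measure, the limit is an expected total variation norm. The bias and the mollified derivative are both smoothed versions of $f''$, so one short lemma covers both.
- Because $f\ge0$, a value $f(x-t)$ can be much larger than $f(x)$ only if the second difference of $f$ at $x$ is large. This controls the tails, and on the fixed interval that remains, the ordinary central limit theorem is enough.
- The resulting approximation holds whenever $h\to0$ and $nh\to\infty$, and it can be minimized by scaling. The order of the best $h$ need not be known beforehand.

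## 2. Main result.

Let $N$ be standard normal, and put $\psi(u)=\mathbf E|N-u|$ and $A(K)=\alpha^{4/5}\beta^{1/5}$. For $s>0$ we have $s\psi(|b|/s)=\mathbf E|sN+b|$, and at $s=0$ the expression is given its limiting value $|b|$. Fix a mollifier $\varphi$, that is, a four times continuously differentiable density vanishing off $[-1,1]$. The functional of Devroye and Wand (1993) is

$$Q(f)=\inf_{u>0}\limsup_{a\to0}\int\frac{\sqrt f}{u^{1/5}}\,\psi\left(\frac{u|(f*\varphi_a)''|}{\sqrt f}\right).$$

Their class $\mathcal H$ is defined by two requirements. The first is $\sup_{a>0}\int|(f*\varphi_a)''|<\infty$. The second is that for some $a>0$ and some positive symmetric function $H$ that is cup-shaped (first nonincreasing, then nondecreasing),

$$\int\frac1H<\infty\ ,\qquad \mathbf EH(X_1-a)<\infty\ ,\qquad\mathbf EH(X_1+a)<\infty\ .\tag{1}$$

We work instead with the class $\mathcal G$ of all densities satisfying

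$$\int\sqrt f<\infty\ ,\qquad\limsup_{a\to0}\int|(f*\varphi_a)''|<\infty\ .$$

REMARK 1. $\mathcal G$ STRICTLY CONTAINS $\mathcal H$. A cup-shaped $H$ satisfies $H(x)\le\max(H(x-a),H(x+a))$. Under (1), the Cauchy–Schwarz inequality therefore gives $(\int\sqrt f)^2\le\int fH\int 1/H<\infty$, so $\mathcal H\subseteq\mathcal G$. Condition (1) also forces $H(x)\ge|x|$ for large $|x|$, and hence $\mathbf E|X_1|<\infty$. The density $3\sum_{k\ge1}4^{-k}(1-|x-4^k|)_+$ lies in $\mathcal G$ and has infinite mean. □

THEOREM 1. *Let $f\in\mathcal G$, and let $K$ be any kernel. Then $Q(f)<\infty$ and*

$$n^{2/5}\inf_{h>0}\mathbf EJ_{nh}\to2^{-1/5}A(K)Q(f)\ .\tag{2}$$

*If $nh^5\to\gamma\in(0,\infty)$, then*

$$n^{2/5}\,\mathbf EJ_{nh}\to\lim_{a\to0}\int\frac{\alpha\sqrt f}{\gamma^{1/10}}\,\psi\left(\frac{|(f*\varphi_a)''|\beta\sqrt\gamma}{2\alpha\sqrt f}\right),\tag{3}$$

*where the limit on the right exists and does not depend on $\varphi$.*

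Theorem 1 of Devroye and Wand (1993) is the case in which $f\in\mathcal H$ and $K$ has compact support. The next statement is their Theorem 2, which they attribute to Devroye and Györfi (1985). It is not used for Theorem 1, but it follows quickly from the same lemmas.

THEOREM 2. *Let $f$ be a density outside $\mathcal G$, and let $K$ be any kernel. Then $Q(f)=\infty$ and $n^{2/5}\inf_{h>0}\mathbf EJ_{nh}\to\infty$.*

Thus (2) holds for every density. This contains Theorem 3 of Devroye and Wand, on finite mixtures of unimodal densities. It also covers the case they left aside, in which $\int\sqrt f<\infty$ but (1) fails.

## 3. Proof of theorem 1.

We write $\|\nu\|$ for the total variation norm of a finite signed measure $\nu$. An integrable function $g$ is identified with $g(x)\,dx$, so that $\|g\|=\int|g|$. A test function is a smooth function of compact support. Beyond basic integration and distributional derivatives, we use the Riesz representation theorem and two textbook facts.

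- For any density $\rho$, we have $\|\rho_a*\nu\|\le\|\nu\|$, and $\|\rho_a*g-g\|\to0$ as $a\to0$ if $g$ is integrable.
- (Lindeberg.) Suppose that the rows $Y_1,\ldots,Y_n$ of a triangular array are i.i.d. with mean zero, that $n\mathbf EY_1^2\to\sigma^2\in[0,\infty)$, and that $n\mathbf EY_1^2I_{|Y_1|>\eta}\to0$ for each $\eta>0$. Then $\sum Y_i\to\sigma N$ in law.

Limits are taken along arbitrary sequences of pairs $(n,h)$, and pointwise relations hold almost everywhere. Set

$$v=\frac{\alpha}{\sqrt{nh}}\ ,\qquad w=\frac{\beta h^2}{2}\ ,\qquad\Delta_tf(x)=f(x+t)+f(x-t)-2f(x)\ .$$

The first lemma is Taylor's formula. Up to normalization, $L$ is the associated kernel of Bretagnolle and Huber (1979) and Devroye (1987).

LEMMA 1 (THE BIAS). *For $f\in\mathcal G$, the distributional derivative $f''$ is a nonzero finite signed measure $\mu$. There is a density $L$ such that for all $h>0$,*

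$$K_h*f-f=w\,L_h*\mu\ ,\qquad\frac12\int K_h(t)\,|\Delta_tf|\,dt\le w\,L_h*|\mu|\ .$$

PROOF. For test functions $\chi$,

$$\left|\int f\chi''\right|=\lim_{a\to0}\left|\int(f*\varphi_a)''\chi\right|\le C\sup|\chi|\ ,$$

where $C$ does not depend on $\chi$. By the Riesz theorem, $f''$ is a finite signed measure $\mu$. It is nonzero because no density is affine.

The tent $\Lambda_t(y)=(|t|-|y|)_+$ has integral $t^2$ and second derivative $\delta_t+\delta_{-t}-2\delta_0$. Hence $\Delta_tf=\Lambda_t*\mu$ and $|\Delta_tf|\le\Lambda_t*|\mu|$. The function $L=\beta^{-1}\int K(t)\Lambda_t\,dt$ is a density, and $\frac12\int K_h(t)\Lambda_t\,dt=wL_h$. Now integrate both relations for $\Delta_tf$ against $\frac12K_h(t)\,dt$, and use the symmetry of $K$. □

For $f\in\mathcal G$ and $p,q\ge0$, define

$$R(p,q)=\mathbf E\,\|pN\sqrt f+q\mu\|\ .$$

This function is continuous and homogeneous of degree one. By the symmetry of $N$ and the triangle inequality, there is a constant $c>0$ with

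$$R(p,q)\ge\max\left(p\,\mathbf E|N|\int\sqrt f,\ q\|\mu\|\right)\ge c\,(p+q)\ .\tag{4}$$

The next proof is the standard argument that smoothing preserves total variation in the limit. The contraction property of convolution also appears in Lemma 10 of Devroye and Wand (1993).

LEMMA 2 (SMOOTHING). *Let $f\in\mathcal G$, and let $\rho$ be any density. As $a\to0$, uniformly in $p,q\ge0$,*

$$\mathbf E\,\|pN\sqrt f+q\,\rho_a*\mu\|=R(p,q)+o(1)\,(p+q)\ .$$

PROOF. Fix $p$, $q$ and $N$, and put $g=pN\sqrt f$. The functions $g+q\rho_a*\mu$ tend to $g+q\mu$ as distributions. Since $\|\nu\|$ is the supremum of $\int\chi\,d\nu$ over test functions with $|\chi|\le1$, it follows that $\liminf\|g+q\rho_a*\mu\|\ge\|g+q\mu\|$. In the other direction,

$$\|g+q\rho_a*\mu\|\le\|\rho_a*(g+q\mu)\|+\|g-\rho_a*g\|\le\|g+q\mu\|+o(1)\ .$$

Dominated convergence gives the claim for fixed $p,q$. On the segment $p+q=1$, all the expectations are Lipschitz in $p$ with constant $\int\sqrt f+\|\mu\|$, so the convergence is uniform there. Homogeneity does the rest. □

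Like Devroye and Györfi (1985), we compare $f_n(x)$ with a normal random variable, but we need no rate of convergence. For any density $f$, put

$$Z_n(x)=\frac{f_n(x)-\mathbf Ef_n(x)}{v}\ ,\qquad d_n(x)=\sup_{b\in\mathbb R}\Big|\,\mathbf E|Z_n(x)+b|-\mathbf E|N\sqrt{f(x)}+b|\,\Big|\ .$$

Then $d_n\le\mathbf E|Z_n|+\sqrt f$. Since $\mathbf Ef_n=K_h*f$, we also have

$$\Big|\,\mathbf E|f_n-f|-\mathbf E|vN\sqrt f+K_h*f-f|\,\Big|\le v\,d_n\ .\tag{5}$$

LEMMA 3 (BOUNDED INTERVALS). *Let $f$ be any density. If $h\to0$ and $nh\to\infty$, then $\int_{-T}^Td_n\to0$ for every finite $T$.*

PROOF. We have $Z_n(x)=\sum_i(\xi_i-\mathbf E\xi_i)$, where $\xi_i=K((x-X_i)/h)/(\alpha\sqrt{nh})\ge0$. Let $\epsilon=(nh)^{-1/4}$. As functions of $x$,

$$n\mathbf E\xi_1^2\to f\ ,\qquad n\mathbf E\xi_1^2I_{\xi_1>\epsilon}\to0\ ,\qquad\sqrt n\,\mathbf E\xi_1\to0\qquad\text{in }L_1\ .$$

Indeed, the first function is $(K^2/\alpha^2)_h*f$, and the other two have integrals $\alpha^{-2}\int_{K>\alpha/\epsilon}K^2$ and $\sqrt h/\alpha$. It suffices to prove the lemma along some subsequence of any given subsequence, so we may assume that the three limits hold at almost every $x$.

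Fix such an $x$. The variance of $Z_n(x)$ tends to $f(x)$. Lindeberg's condition holds because, for fixed $\eta>0$ and large $n$, the inequality $|\xi_1-\mathbf E\xi_1|>\eta$ forces $\epsilon<\xi_1-\mathbf E\xi_1\le\xi_1$. So the distribution function $G_n$ of $Z_n(x)$ converges almost everywhere to the distribution function $G$ of $N\sqrt{f(x)}$. From $\mathbf E|Z_n(x)+b|=\int_{-\infty}^{-b}G_n+\int_{-b}^\infty(1-G_n)$ and the same formula for $G$, we get

$$d_n(x)\le\int|G_n-G|\to0\ .$$

Dominated convergence applies here, since Chebyshev's inequality gives $|G_n(t)-G(t)|\le\min(1,C_x/t^2)$.

Finally, $\int d_n^2\le2\int(n\mathbf E\xi_1^2+f)=4$. Thus $\int_{-T}^Td_n\le\int_{-T}^T\min(d_n,M)+4/M=o(1)+4/M$ for every $M>0$. □

The following inequality is what makes (1) and the compact support of $K$ unnecessary. We have not seen it elsewhere.

LEMMA 4 (THE TAILS). *For $f\in\mathcal G$ and all $n$ and $h$,*

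$$\mathbf E|f_n-\mathbf Ef_n|\le2v\sqrt f+8w\,L_h*|\mu|\ .$$

PROOF. Fix $x$ and write $f_n(x)=U+V$, where $U$ collects the terms with $f(X_i)\le4f(x)$. Then

$$\operatorname{Var}U\le\frac1n\int K_h(t)^2\cdot4f(x)\,dt=4v^2f(x)\ .$$

If $f(x-t)>4f(x)$, then $\Delta_tf(x)\ge f(x-t)-2f(x)\ge f(x-t)/2$. Hence, by Lemma 1,

$$\mathbf EV\le2\int K_h(t)\,|\Delta_tf(x)|\,dt\le4w\,L_h*|\mu|(x)\ .$$

As $V\ge0$, we have $\mathbf E|f_n(x)-\mathbf Ef_n(x)|\le\sqrt{\operatorname{Var}U}+2\mathbf EV$. □

The last lemma is part of a theorem of Devroye (1983). We include a proof, which combines the usual characteristic function argument with the familiar device of averaging over subsamples.

LEMMA 5 (CONSISTENCY). *Let $f$ be any density. If $\mathbf EJ_{nh}\to0$, then $h\to0$ and $nh\to\infty$.*

PROOF. Let hats denote characteristic functions, and fix $t\neq0$ with $\hat f(t)\ne0$. By Jensen's inequality,

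$$\mathbf EJ_{nh}\ge\|K_h*f-f\|\ge|\hat f(t)|\,\big(1-\hat K(th)\big)>0\ .\tag{6}$$

Since $\hat K$ is continuous, is less than one off the origin, and vanishes at infinity, we get $h\to0$.

Next, (5), Lemma 3 and the inequality $\mathbf E|sN+b|\ge s\,\mathbf E|N|$ show that

$$\liminf\sqrt{mh}\;\mathbf EJ_{mh}\ge\alpha\,\mathbf E|N|\int\sqrt f>0\qquad\text{whenever }h\to0,\ mh\to\infty\ .\tag{7}$$

Suppose that $nh$ is bounded along a subsequence. Put $e=\mathbf EJ_{nh}$ and $m=\lceil1/(he)\rceil$. Then $mh\sim1/e\to\infty$, so eventually $m\ge n$ along that subsequence. The estimate $f_{mh}$ is the average of the estimates built on all subsamples of size $n$, whence $\mathbf EJ_{mh}\le e$. Therefore $\sqrt{mh}\,\mathbf EJ_{mh}=O(\sqrt e)\to0$, contrary to (7). □

PROOF OF THEOREM 1. Let $h\to0$ and $nh\to\infty$. Lemma 4 gives $vd_n\le3v\sqrt f+8w\,L_h*|\mu|$. We use this bound for $|x|>T$ and Lemma 3 for $|x|\le T$. Since the mass of $L_h$ outside $[-1,1]$ tends to zero,

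$$\limsup\frac{v}{v+w}\int d_n\le3\int_{|x|>T}\sqrt f+8\,|\mu|\{|x|>T-1\}\ .$$

The right side tends to zero as $T\to\infty$. Integrating (5) and applying Lemma 1, we obtain

$$\mathbf EJ_{nh}=\mathbf E\,\|vN\sqrt f+w\,L_h*\mu\|+o(v+w)\ .$$

By Lemma 2 with $\rho=L$, and by (4), this means that $\mathbf EJ_{nh}\sim R(v,w)$. By homogeneity,

$$n^{2/5}\,\mathbf EJ_{nh}\sim S(nh^5)\ ,\qquad\text{where }S(\gamma)=R\left(\frac{\alpha}{\gamma^{1/10}},\frac{\beta\gamma^{2/5}}2\right).\tag{8}$$

To identify $S$, note that $(f*\varphi_a)''=\varphi_a*\mu$. Lemma 2 with $\rho=\varphi$ then shows that for $p,q>0$,

$$R(p,q)=\lim_{a\to0}\int p\sqrt f\,\psi\left(\frac{q|(f*\varphi_a)''|}{p\sqrt f}\right).$$

So the right side of (3) is $S(\gamma)$, and (3) follows from (8) and the continuity of $S$. The same formula gives $Q(f)=\inf_{u>0}u^{-1/5}R(1,u)<\infty$. With $u=\beta\sqrt\gamma/(2\alpha)$ we have $S(\gamma)=2^{-1/5}A(K)\,u^{-1/5}R(1,u)$, so the right side of (2) is $\inf S$.

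Taking $h=(\gamma/n)^{1/5}$ in (8), with $\gamma>0$ arbitrary, yields

$$\limsup n^{2/5}\inf_h\mathbf EJ_{nh}\le\inf S\ .$$

Now choose $h=h_n$ so that $\mathbf EJ_{nh}$ is within $1/n$ of its infimum. Then $\mathbf EJ_{nh}\to0$, so (8) applies to this sequence by Lemma 5. Since $S(nh^5)\ge\inf S$, we conclude that $\liminf n^{2/5}\inf_h\mathbf EJ_{nh}\ge\inf S$. □

REMARK 2. A FORMULA WITHOUT MOLLIFIERS. For $f\in\mathcal G$, let $\mu=g(x)\,dx+\mu_s$ be the Lebesgue decomposition of $f''$. The norms of mutually singular measures add, so

$$Q(f)=\inf_{u>0}\left(\int\frac{\sqrt f}{u^{1/5}}\,\psi\left(\frac{u|g|}{\sqrt f}\right)+u^{4/5}\|\mu_s\|\right).$$

Devroye and Wand (1993, Section 4) use this formula when $\mu_s$ consists of finitely many atoms. □

## 4. Proof of theorem 2.

The inequality $\mathbf E|sN+b|\ge\max(s\,\mathbf E|N|,|b|)$ shows that $Q(f)=\infty$ outside $\mathcal G$. It remains to show that $f\in\mathcal G$ whenever $\mathbf EJ_{nh}=O(n^{-2/5})$ along some sequence of pairs $(n,h)$ with $n\to\infty$.

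By Lemma 5, $h\to0$ and $nh\to\infty$ along such a sequence. Since $1-\hat K(th)\sim\beta t^2h^2/2$, inequality (6) gives $h=O(n^{-1/5})$. Thus $\sqrt{nh}\,\mathbf EJ_{nh}$ is bounded, and $\int\sqrt f<\infty$ by (7).

From (7) we also get $(nh)^{-1/2}=O(n^{-2/5})$, that is, $n^{-1/5}=O(h)$. By (6), $\|K_h*f-f\|\le Ch^2$ along the sequence, for some constant $C$. For a test function $\chi$, Taylor's formula shows that $h^{-2}(K_h*\chi-\chi)\to\beta\chi''/2$ pointwise and boundedly. As $K$ is symmetric,

$$\frac\beta2\left|\int f\chi''\right|=\lim h^{-2}\left|\int(K_h*f-f)\,\chi\right|\le C\sup|\chi|\ .$$

Hence $f''$ is a finite signed measure, and $\int|(f*\varphi_a)''|\le\|f''\|$ for all $a>0$. So $f\in\mathcal G$. □
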